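# A short proof of the expansion behind the Copula Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Copula Information Criterion of Grønneberg & Hjort (2014) rests on a second order expansion of the rank-based pseudo log-likelihood of an iid sample. We give a short proof of this expansion that uses no empirical process theory. It needs a weighted integrability condition on the second derivatives of the copula log-density, which the original assumptions imply. The calculation also gives the means of the two correction terms. Here the original statement must be amended: a factor $1-u$ should be $1-2u$, and the second term may have to be changed on an event of vanishing probability before it has a finite mean. Examples show that both amendments are necessary. Under separate smoothness, domination and consistency conditions, the method also gives the cross-validation version of the criterion.

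*Key words and phrases.* CIC, copulae, model selection, pseudo likelihood, rank statistics, xv-CIC.

## 1. Introduction and summary

A model usually fits the data it was estimated from better than it fits new data. Criteria of the AIC type remove this optimism by subtracting a bias term from the maximized log-likelihood. When a copula model is fitted to ranks, replacing the unknown marginals by empirical ones adds a second bias of the same order. Grønneberg & Hjort (2014), henceforth GH, analysed this bias and built the Copula Information Criterion (CIC) on the result.

Let $X_1,\dots,X_n$, $n\ge2$, be iid $d$-vectors with continuous marginals $F_1^\circ,\dots,F_d^\circ$ and copula $C^\circ$. Let $R_{i,a}$ be the rank of $X_{i,a}$ among $X_{1,a},\dots,X_{n,a}$, and put

$$U_i=(F_1^\circ(X_{i,1}),\dots,F_d^\circ(X_{i,d})),\qquad V_i=\frac{R_i}{n+1},\qquad D_i=V_i-U_i .$$

For a family of copula densities $c(u,\theta)$, write

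$$A_n(\theta)=\frac1n\sum_{i=1}^n\log c(V_i,\theta),\qquad A(\theta)=\int\log c(u,\theta)\,\mathrm dC^\circ(u).$$

The maximum pseudo likelihood estimator $\hat\theta_n$ maximizes $A_n$. The least false parameter $\theta^\circ$ maximizes $A$, and $A(\theta^\circ)$ is taken to be finite. GH split the optimism $A_n(\hat\theta_n)-A(\hat\theta_n)$ into a part due to estimating $\theta$, whose expansion they take as a condition, and the part

$$\Delta_{m,n}=A_n(\theta^\circ)-A(\theta^\circ),$$

which carries the effect of the marginals.

Let $\zeta(u)=\log c(u,\theta^\circ)$, with gradient $\zeta'$ and Hessian $\zeta''$, and define

$$Z_n=\frac1n\sum_{i=1}^n\zeta(U_i)-A(\theta^\circ),\qquad \delta_{1,n}=\sum_{i=1}^n\zeta'(U_i)^tD_i,\qquad \delta_{2,n}=\frac12\sum_{i=1}^nD_i^t\zeta''(U_i)D_i .$$

Clearly $\mathbb EZ_n=0$. The main theorem behind the CIC, Theorem 2 of GH, states under growth conditions on $\zeta''$ that

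$$\Delta_{m,n}=Z_n+\frac1n(\delta_{1,n}+\delta_{2,n})+o_P(n^{-1}),\tag{1}$$

and gives limits for $\mathbb E\delta_{1,n}$ and $\mathbb E\delta_{2,n}$. Our references to GH follow the manuscript of June 2013 and its supplementary notes.

The only earlier proof we know is that of GH, which follows Ruymgaart et al. (1972). It treats the interior of the unit cube with the Glivenko–Cantelli theorem and a uniform bound on the empirical process. Near the edge it uses the weighted empirical process bound of Pyke & Shorack (1968) and a lemma of Ruymgaart (1974). The two means then need two further calculations. Among later work, Berghaus et al. (2017) obtain first order limits for rank statistics from weighted empirical copula processes, and Ko & Hjort (2019) derive a criterion for parametric marginals.

Our proof looks at one observation at a time. The $n$ Taylor remainders in (1) have the same distribution, so after localization it is enough to bound the mean absolute value of one of them. Given $U_1$, the rank vector $R_1$ is a sum of independent indicators. Its moments bound the remainder and give both means at once. Beyond Taylor's formula and dominated convergence, the only tool is Doob's inequality for a finite martingale.

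The ingredients are classical. Conditioning a rank on its own observation is a device of Hájek (1968). Lemma 2 below is a version of the linear bounds on the empirical distribution function used by Ruymgaart et al. (1972); see Shorack & Wellner (1986) for such bounds and for martingales of order statistics. The decomposition (1) is due to GH.

Section 2 gives the proof and shows that it covers the assumptions of GH. We prove (1) exactly as they state it. Their two assertions about the means are false as printed, so we prove corrected versions and give counterexamples to the printed ones. Section 3 adds a version of their cross-validation theorem under different hypotheses, with the proof in the appendix. Section 4 concludes.

We write $\sigma(t)=\sqrt{t(1-t)}$, and $\mathbf 1$ for the vector of ones. The vector $I\{x\le y\}_\perp$ has entries $I\{x_a\le y_a\}$, and $\mathbb E_u$ is expectation given $U_1=u$. Integrals without a stated domain are over $(0,1)^d$.

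## 2. The bias from estimating the marginals

For $0<\varepsilon<1/2$ and $u\in(0,1)^d$, shrink the unit cube towards $u$:

$$B_\varepsilon(u)=\varepsilon u+(1-\varepsilon)[0,1]^d=\{v:\ v_a\ge\varepsilon u_a,\ 1-v_a\ge\varepsilon(1-u_a)\text{ for all }a\}.$$

This is a compact convex subset of $(0,1)^d$ containing $u$.

**Condition 1.** *The function $\zeta$ is twice continuously differentiable on $(0,1)^d$, and for all $a,b$ and $\varepsilon$,*

$$\int\sigma(u_a)\sigma(u_b)H^\varepsilon_{a,b}(u)\,\mathrm dC^\circ(u)<\infty,\qquad\text{where } H^\varepsilon_{a,b}(u)=\max_{v\in B_\varepsilon(u)}|\zeta''_{a,b}(v)| .$$

### 2.1. Two facts about pseudo observations

Let $\Gamma(u)$ be the covariance matrix of $I\{U_2\le u\}_\perp$. Thus $\Gamma_{a,a}(u)=u_a(1-u_a)$, and $\Gamma_{a,b}(u)=C^\circ_{a,b}(u_a,u_b)-u_au_b$ for $a\neq b$, where $C^\circ_{a,b}$ is a bivariate margin of $C^\circ$.

**Lemma 1.** *We have $\mathbb E_u|D_1|^4=O(n^{-2})$ and*

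$$\mathbb E_uD_1=\frac{\mathbf 1-2u}{n+1},\qquad \mathbb E_uD_1D_1^t=\frac{(n-1)\Gamma(u)+(\mathbf 1-2u)(\mathbf 1-2u)^t}{(n+1)^2}.\tag{2}$$

*Proof.* Given $U_1=u$,

$$(n+1)D_1=\mathbf 1-2u+\sum_{j=2}^n\big(I\{U_j\le u\}_\perp-u\big).$$

The terms of the sum are independent, bounded and centred. The sum therefore has covariance matrix $(n-1)\Gamma(u)$ and fourth moment $O(n^2)$. □

**Lemma 2.** *Let $K_{n,\varepsilon}=[\varepsilon/n,1-\varepsilon/n]^d$. With probability at least $1-4d\varepsilon$, we have $U_i\in K_{n,\varepsilon}$ and $V_i\in B_\varepsilon(U_i)$ for all $i\le n$.*

*Proof.* By the union bound, some $U_i$ lies outside $K_{n,\varepsilon}$ with probability at most $2d\varepsilon$.

Fix $a$, let $T_1<\dots<T_n$ be the ordered $U_{i,a}$, and put $T_{n+1}=1$. Given $T_{j+1},\dots,T_{n+1}$, the variable $T_j$ is the maximum of $j$ independent uniforms on $(0,T_{j+1})$, so its mean is $jT_{j+1}/(j+1)$. Hence $(n+1)T_j/j$, for $j=n+1,n,\dots,1$, is a non-negative martingale with mean one. By Doob's maximal inequality, such a martingale ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$. Its values for $j\le n$ are the ratios $U_{i,a}/V_{i,a}$. By reflection, the same bound holds for the ratios $(1-U_{i,a})/(1-V_{i,a})$. Now sum over $a$. □

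### 2.2. The expansion of $\Delta_{m,n}$

Let $\Upsilon$ be the matrix of GH, with entries $\Upsilon_{a,b}=\frac12\int\zeta''_{a,b}\Gamma_{a,b}\,\mathrm dC^\circ$. Since $|\Gamma_{a,b}(u)|\le\sigma(u_a)\sigma(u_b)$, these integrals converge absolutely under Condition 1. Put $\delta_2=\mathbf 1^t\Upsilon\mathbf 1$ and, when the integrals exist in $[-\infty,\infty]$,

$$\delta_1=\int\zeta'(u)^t(\mathbf 1-2u)\,\mathrm dC^\circ(u),\qquad \kappa=\frac12\int(\mathbf 1-2u)^t\zeta''(u)(\mathbf 1-2u)\,\mathrm dC^\circ(u).$$

**Theorem 1.** *Assume Condition 1.*

*(i) The expansion (1) holds.*

*(ii) Each of the identities*

$$\mathbb E\delta_{1,n}=\frac n{n+1}\,\delta_1,\qquad \mathbb E\delta_{2,n}=\frac{n(n-1)}{(n+1)^2}\,\delta_2+\frac n{(n+1)^2}\,\kappa\tag{3}$$

*holds whenever the summands of the corresponding $\delta_{k,n}$ have an expectation, finite or not. In particular, $\mathbb E\delta_{k,n}\to\delta_k$ if those summands are integrable.*

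*(iii) There are always bounded variables $\delta^*_{k,n}$, $k=1,2$, with $P(\delta^*_{k,n}=\delta_{k,n})\to1$, such that $\mathbb E\delta^*_{2,n}\to\delta_2$ and, provided $\delta_1$ is defined, $\mathbb E\delta^*_{1,n}\to\delta_1$. They may replace the $\delta_{k,n}$ in (1).*

*Proof.* (i) We must show that $\sum_i\rho(U_i,V_i)=o_P(1)$, where

$$\rho(u,v)=\zeta(v)-\zeta(u)-\zeta'(u)^t(v-u)-\tfrac12(v-u)^t\zeta''(u)(v-u).$$

Fix $\varepsilon$ and set

$$g_n(u)=n\,I\{u\in K_{n,\varepsilon}\}\ \mathbb E_u\big[\,|\rho(u,V_1)|\,I\{V_1\in B_\varepsilon(u)\}\big].$$

The pairs $(U_i,V_i)$ are identically distributed. Lemma 2 and Markov's inequality therefore give, for every $x>0$,

$$P\Big(\sum_{i=1}^n|\rho(U_i,V_i)|>x\Big)\le4d\varepsilon+\frac1x\int g_n\,\mathrm dC^\circ .$$

As $\varepsilon$ is arbitrary, it suffices to show that $g_n$ tends to zero pointwise and has an integrable majorant.

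Fix $u$ and $\eta>0$. The function $\rho(u,\cdot)$ is bounded on $B_\varepsilon(u)$ and is $o(|v-u|^2)$ as $v\to u$. So there is a constant $L$ with $|\rho(u,v)|\le\eta|v-u|^2+L|v-u|^4$ on $B_\varepsilon(u)$. Lemma 1 gives $\limsup_n g_n(u)\le\eta d$, and hence $g_n(u)\to0$.

For the majorant, Taylor's formula gives

$$|\rho(u,v)|\le\sum_{a,b}H^\varepsilon_{a,b}(u)\,|v_a-u_a|\,|v_b-u_b|,\qquad v\in B_\varepsilon(u).$$

On $K_{n,\varepsilon}$ we have $1/n\le2\sigma(u_a)^2/\varepsilon$, so (2) yields

$$n\,\mathbb E_uD_{1,a}^2\le\sigma(u_a)^2+1/n\le3\sigma(u_a)^2/\varepsilon .$$

By the Cauchy–Schwarz inequality,

$$g_n(u)\le\frac3\varepsilon\sum_{a,b}\sigma(u_a)\sigma(u_b)H^\varepsilon_{a,b}(u),$$

which is integrable by Condition 1.

(ii) The mean of $\delta_{k,n}$ is $n$ times that of its first summand. Condition on $U_1$ and insert (2).

(iii) On $K_{n,\varepsilon}$ we have $1/n\le2\sigma(u_a)\sigma(u_b)/\varepsilon$. Dominated convergence thus gives $n^{-1}\int_{K_{n,\varepsilon}}|\zeta''_{a,b}|\,\mathrm dC^\circ\to0$ for each fixed $\varepsilon$. This remains true for all $a,b$ along a sequence $\varepsilon_n$ decreasing slowly enough to zero.

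Obtain $\delta^*_{k,n}$ from $\delta_{k,n}$ by deleting the summands with $U_i\notin K_{n,\varepsilon_n}$. The result is bounded for each $n$, and nothing is deleted with probability at least $1-2d\varepsilon_n$. Its mean is given by (3) with all integrals restricted to $K_{n,\varepsilon_n}$. The $\kappa$-term tends to zero by the choice of $\varepsilon_n$. The other integrals converge because these sets increase to $(0,1)^d$. □

### 2.3. Comparison with the original statement

GH assume that $\zeta$ is twice continuously differentiable and that, for all $a,b$,

$$|\zeta''_{a,b}(u)|\le P_{a,b}(u),\qquad\int q_a(u_a)q_b(u_b)P_{a,b}(u)\,\mathrm dC^\circ(u)<\infty.\tag{4}$$

Here $P_{a,b}$ is a finite product of factors $r(u_k)$. Each $r$ is positive, symmetric about $1/2$ and non-increasing on $(0,1/2]$. For every small $\beta>0$ it satisfies $r(\beta t)\le M_\beta r(t)$ on that interval, for some constant $M_\beta$.

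The weights $q$ are continuous, positive on $(0,1)$ and symmetric about $1/2$. The supplement of GH describes them as decreasing on $[0,1/2]$ with $\int q^2<\infty$. Their examples indicate that the usual class is intended, namely increasing on $[0,1/2]$ with $\int q^{-2}<\infty$. We cover both readings.

**Proposition 1.** *The assumptions of GH imply Condition 1.*

*Proof.* The boxes grow as $\varepsilon$ decreases, so we need only consider small $\varepsilon$. If $v\in B_\varepsilon(u)$, then $\min(v_k,1-v_k)\ge\varepsilon\min(u_k,1-u_k)$, and so $r(v_k)\le M_\varepsilon r(u_k)$. Thus $H^\varepsilon_{a,b}$ is at most a constant times $P_{a,b}$.

It remains to see that $\sigma/q$ is bounded. For increasing $q$ and $t\le1/2$, we have $t/q(t)^2\le\int_0^tq^{-2}\le\int_0^1q^{-2}$. For decreasing $q$, we have $q\ge q(1/2)>0$. □

So Theorem 1 applies whenever the theorem of GH does. It also permits the weight $q=\sigma$, for which $\int q^{-2}=\infty$, and needs no envelope of product form.

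We turn to the means. Equation (32) of GH gives $\int\zeta'(u)^t(\mathbf 1-u)\,\mathrm dC^\circ$ as the limit of $\mathbb E\delta_{1,n}$. The factor $\mathbf 1-u$ belongs to ranks divided by $n$, since $\mathbb E_u(R_1/n-u)=(\mathbf 1-u)/n$. Division by $n+1$ adds a shift of the same order, and this can change the limit.

**Example 1.** Let $d=2$, let $C^\circ$ be the independence copula, and take

$$c(u,\theta)=1+\tfrac12\sin(2\pi u_1)\sin(2\pi u_2)+\theta\cos(2\pi u_1)\cos(2\pi u_2),\qquad|\theta|<\tfrac12 .$$

The function $A$ is strictly concave. It is even, as the substitution $u_1\mapsto\frac12-u_1$ modulo 1 shows. Hence $\theta^\circ=0$, and $A(0)<0$ by Jensen's inequality. The function $\zeta$ is smooth on the closed square, so (4) holds, and it vanishes on the boundary. Integration by parts gives

$$\lim_n\mathbb E\delta_{1,n}=\int\zeta'(u)^t(\mathbf 1-2u)\,\mathrm du=4A(0),\qquad\text{whereas}\qquad\int\zeta'(u)^t(\mathbf 1-u)\,\mathrm du=2A(0).$$

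GH also assert that $\mathbb E\delta_{2,n}\to\delta_2$, and that this mean is infinite only if $\delta_2$ is. The next example shows that extra integrability, as in (ii), or a modification, as in (iii), is needed.

**Example 2.** Take the correctly specified model

$$c(u,\theta)=1+\theta\big(\sqrt{u_1}-\tfrac23\big)(1-2u_2),\qquad|\theta|<1,\quad\theta^\circ=\tfrac12 .$$

The true density lies between $2/3$ and $4/3$, and

$$\zeta''_{1,1}=-\frac{1-2u_2}{8\,c(u,\theta^\circ)\,u_1^{3/2}}+O(u_1^{-1}),\qquad\zeta''_{1,2}=O(u_1^{-1/2}),\qquad\zeta''_{2,2}=O(1).$$

So (4) holds with $q=\sigma^{2/3}$ and with envelopes proportional to $\sigma(u_1)^{-3}$, $\sigma(u_1)^{-1}$ and $1$. In particular, $\delta_2$ is finite.

Fix $n$, and consider the event that $U_{1,2}<1/4$ and $U_{j,1}>1/2$ for all $j\ge2$. There the summands of $\delta_{2,n}$ with $j\ge2$ are bounded, and $D_{1,1}\to1/(n+1)$ as $U_{1,1}\to0$. On this event we therefore have $\delta_{2,n}\le-k_nU_{1,1}^{-3/2}$ for some $k_n>0$ and all small $U_{1,1}$. The joint density is bounded below, so $\delta_{2,n}$ is not integrable for any $n$.

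## 3. The cross-validation formula

Theorem 3 of GH approximates leave-one-out cross-validation, and the same localization applies to it. We now write $\zeta(u,\theta)=\log c(u,\theta)$, keep $\zeta'$ for the gradient in $u$, and put

$$\phi=\frac{\partial\zeta}{\partial\theta},\qquad\phi'_a=\frac{\partial\phi}{\partial u_a},\qquad\dot\phi=\frac{\partial\phi}{\partial\theta^t},\qquad J=-\int\dot\phi(u,\theta^\circ)\,\mathrm dC^\circ(u).$$

Let $I_{ij}=I\{U_i\le U_j\}_\perp$. Removing observation $i$ changes $V_j$ into

$$V_j^{(i)}=\frac{R_j-I_{ij}}n=V_j-\frac{I_{ij}-V_j}n.\tag{5}$$

Let $\hat\theta_{(i)}$ maximize $\sum_{j\ne i}\zeta(V_j^{(i)},\theta)$. As in GH, let $W_i$ be $V_i^{(i)}$ with any zero coordinate replaced by $1/n$, and define $\widehat{\mathrm{xv}}_n=n^{-1}\sum_i\zeta(W_i,\hat\theta_{(i)})$. The correction terms in their theorem are

$$\hat\delta_c=\frac1n\sum_i\hat\phi_i^{\,t}J^{-1}(\hat\phi_i+\hat z_i),\qquad\hat\delta_m=\frac1n\sum_i\zeta'(V_i,\hat\theta_n)^t(\mathbf 1-V_i),$$

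where $\hat\phi_i=\phi(V_i,\hat\theta_n)$ and $\hat z_i=n^{-1}\sum_{j,a}\phi'_a(V_j,\hat\theta_n)(I_{ij,a}-V_{j,a})$.

Let $N$ be a closed ball about $\theta^\circ$ in the interior of the parameter set. Call $g(u,\theta)$ *dominated* if, for every $\varepsilon$, the envelope $\max\{|g(v,\theta)|:v\in B_\varepsilon(u),\ \theta\in N\}$ is $C^\circ$-integrable.

**Condition 2.** *The function $\zeta$ is twice continuously differentiable on $(0,1)^d\times N$, and $J$ is invertible. Both $|\hat\theta_n-\theta^\circ|$ and $\max_i|\hat\theta_{(i)}-\theta^\circ|$ are $o_P(1)$. For some $\gamma\in[0,1]$ and all $a$, the functions $|\phi|^2$, $\dot\phi$, $\sigma(u_a)\phi'_a$ and $\sigma(u_a)^{2\gamma}\zeta'_a$ are dominated.*

**Theorem 2.** *Under Condition 2,*

$$\widehat{\mathrm{xv}}_n=A_n(\hat\theta_n)-\frac1n(\hat\delta_c+\hat\delta_m)+o_P(n^{\gamma-1}).$$

*Proof.* See Appendix A. □

For $\gamma=1$ this is the conclusion printed in GH, with remainder $o_P(1)$. For $\gamma=0$ the remainder is $o_P(n^{-1})$, the precision at which the correction terms are identified. The domination requirements hold with $\gamma=0$ whenever $\zeta$ is twice continuously differentiable on $[0,1]^d\times N$.

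Condition 2 replaces the assumptions of GH on influence functions and score expansions. We do not claim that it follows from them.

## 4. Conclusion

### 4.1. Concluding remarks

The remainder in (1) is a sum over observations, so it can be controlled on average, with no uniform bound on the weighted empirical process. The weight $\sigma$ then enters simply as the standard deviation of an indicator.

By Proposition 1, the assumptions of GH already force $\Upsilon$ to be finite. Neither their Theorem 2 nor our Theorem 1 therefore establishes (1) for models with infinite $\Upsilon$.

### 4.2. Consequences for practice

In the TIC-like CIC formula of GH, the plug-in estimate of $\delta_1$ should use $\mathbf 1-2u$ in place of $\mathbf 1-u$.

The AIC-like formula assumes a correct model, and this correction does not affect it when $\zeta'$ is $C^\circ$-integrable. To see this, let $m_a(t)$ be the integral of $\partial c(u,\theta^\circ)/\partial u_a$ over the other coordinates at $u_a=t$. Fubini's theorem and the uniform marginals give $\int_s^tm_a=0$ for almost all $s,t$. Hence $m_a=0$ almost everywhere, and both versions of $\delta_1$ vanish.

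In the cross-validation formula the factor $\mathbf 1-u$ comes from (5), and should be kept.

## Appendix A. Proof of Theorem 2

We subtract score equations, as Stone (1977) did for ordinary likelihoods, and control the errors with Lemma 2.

### A.1. Negligible averages

Choose constants $h_n\to0$ such that, with probability tending to one, $\hat\theta_n$ and all $\hat\theta_{(i)}$ lie within $h_n$ of $\theta^\circ$. Take $n$ so large that $h_n$ is less than the radius of $N$. Define the convex sets

$$S_j=\Big\{(v,\theta):\ |\theta-\theta^\circ|\le h_n,\ \ |v_a-V_{j,a}|\le\tfrac1n\text{ and }\tfrac1{n+1}\le v_a\le\tfrac n{n+1}\text{ for all }a\Big\}.$$

On the event just described, $S_j$ contains $(V_j,\hat\theta_n)$, $(W_j,\hat\theta_{(j)})$ and $(V_j^{(i)},\hat\theta_{(i)})$ for all $i\ne j$. Sections A.2 and A.3 take place on that event.

Write $\operatorname{osc}_jg=\sup_{s,s'\in S_j}|g(s)-g(s')|$. We claim that $n^{-1}\sum_j\omega_j=o_P(1)$ for each of the following choices:

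$$\begin{aligned}
\text{(a)}\quad&\omega_j=\sup_{S_j}|\dot\phi-\dot\phi(U_j,\theta^\circ)|,\\
\text{(b)}\quad&\omega_j=(\operatorname{osc}_j\phi)^2,\\
\text{(c)}\quad&\omega_j=\sigma(V_{j,a})\operatorname{osc}_j\phi'_a+n^{-1/2}\sup_{S_j}|\phi'_a|,\\
\text{(d)}\quad&\omega_j=n^{-\gamma}\Big(\operatorname{osc}_j\zeta'_a+I\{R_{j,a}=1\}\sup_{S_j}|\zeta'_a|\Big).
\end{aligned}$$

In each case the $\omega_j$ are identically distributed. Also $\omega_1=o_P(1)$, because $S_1$ shrinks to $(U_1,\theta^\circ)$ in probability and $P(R_{1,a}=1)=1/n$.

For $(v,\theta)\in S_j$ we have

$$V_{j,a}\le3v_a,\qquad1-V_{j,a}\le3(1-v_a),\qquad n^{-1/2}\le2\sigma(v_a).$$

Hence $\sigma(V_{j,a})\le3\sigma(v_a)$, and $V_j\in B_\varepsilon(U_j)$ implies $v\in B_{\varepsilon/3}(U_j)$. So $\omega_1I\{V_1\in B_\varepsilon(U_1)\}$ is at most a constant times one of the envelopes in Condition 2, evaluated at $U_1$. Its mean tends to zero by dominated convergence. The claim follows from Markov's inequality and Lemma 2, as in the proof of Theorem 1.

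### A.2. The leave-one-out estimators

The score equations for $\hat\theta_n$ and $\hat\theta_{(i)}$ give

$$\hat\phi_i=\sum_{j\ne i}\big[\phi(V_j^{(i)},\hat\theta_{(i)})-\phi(V_j,\hat\theta_n)\big].$$

Write each difference as the integral of the derivative along a segment in $S_j$, and use (5). With $t_i=n(\hat\theta_n-\hat\theta_{(i)})$, we get

$$J_it_i=\hat\phi_i+\hat z_i+e_i .$$

Here $-nJ_i$ is the sum over $j\ne i$ of the segment averages of $\dot\phi$, and

$$|e_i|\le\frac1n\sum_a\Big[\sum_j|I_{ij,a}-V_{j,a}|\operatorname{osc}_j\phi'_a+|\phi'_a(V_i,\hat\theta_n)|\Big].$$

Integrability gives $\max_i|\dot\phi(U_i,\theta^\circ)|=o_P(n)$. Together with (a) and the law of large numbers, this shows that $\max_i|J_i-J|=o_P(1)$.

For a family $(x_i)$, put $\|x\|^2=n^{-1}\sum_i|x_i|^2$. For fixed $j$ and $a$, exactly $R_{j,a}$ of the $I_{ij,a}$ equal one, so

$$\sum_i(I_{ij,a}-V_{j,a})^2=R_{j,a}(1-V_{j,a})^2+(n-R_{j,a})V_{j,a}^2\le(n+1)\,\sigma(V_{j,a})^2 .$$

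The triangle inequality for $\|\cdot\|$ now gives

$$\|e\|\le\frac{\sqrt2}n\sum_{j,a}\Big[\sigma(V_{j,a})\operatorname{osc}_j\phi'_a+n^{-1/2}|\phi'_a(V_j,\hat\theta_n)|\Big],\qquad\|\hat z\|\le\frac{\sqrt2}n\sum_{j,a}\sigma(V_{j,a})|\phi'_a(V_j,\hat\theta_n)| .$$

Thus $\|e\|=o_P(1)$ by (c). Domination, Lemma 2 and Markov's inequality show that $\|\hat z\|$ and $\|\hat\phi\|$ are $O_P(1)$. Consequently,

$$\|t-J^{-1}(\hat\phi+\hat z)\|=o_P(1),\qquad\|t\|=O_P(1).\tag{6}$$

### A.3. The cross-validation sum

By (5) and the mean value theorem, there are points $s_i\in S_i$ with

$$\zeta(V_i,\hat\theta_n)-\zeta(W_i,\hat\theta_{(i)})=\frac1n\phi(s_i)^tt_i+\frac1n\sum_a\zeta'_a(s_i)\big(1-V_{i,a}-I\{R_{i,a}=1\}\big).$$

Sum over $i$. The left side becomes $n[A_n(\hat\theta_n)-\widehat{\mathrm{xv}}_n]$. The first term on the right becomes $\hat\delta_c+o_P(1)$, by (b), (6) and the Cauchy–Schwarz inequality. The second becomes $\hat\delta_m+o_P(n^\gamma)$, by (d). Division by $n$ completes the proof. □
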